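# Elimination based Database Privacy: Optimal Query Release over Low-rank Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private release of linear queries when the dataset is a real $m\times n$ matrix, $m\le n$, whose individual entries must be protected. Jain and Thakurta showed that mirror descent with a Schatten-norm potential can profit from the spectrum of such a dataset. We determine how much any mechanism can profit. For every sequence of singular values and every number of queries, we find the minimax error up to logarithmic factors and attain it in polynomial time. For rank $r$, the error is $\tilde\Theta(\sqrt{rn}/\epsilon)$ for polynomially many adaptive queries, $\tilde\Theta(\sqrt r\,n/\epsilon)$ for all cuts, and $\tilde\Theta(rn/\epsilon)$ for the matrix itself in entrywise $L_1$ norm. No incoherence, spectral gap or bound on the entries is assumed. The mechanism runs Gaussian elimination with privately chosen cuts as pivots.

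## 1 Introduction

Many sensitive datasets are tables, such as the ratings that users give to movies or the weights of a bipartite graph. These tables are often close to having low rank. A curator who answers queries under differential privacy [8] would like to turn this structure into accuracy.

The standard interactive mechanisms maintain a public hypothesis and correct it whenever it answers a query badly. Hardt and Rothblum [15] used multiplicative weights (MW) for the correction. Gupta, Roth and Ullman [12] abstracted the update rule as an *Iterative Database Construction* (IDC) and added a Frieze/Kannan rule (FK). Jain and Thakurta [16] derived both from mirror descent and proposed fitting the potential to the dataset. For a matrix of trace norm $\tau$ and queries of spectral norm $\zeta$, they obtained error about $\sqrt{\zeta\tau}$.

This leads to the question we address. *What is the smallest error that the singular values of the dataset permit, and can it be achieved efficiently?*

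Later work does not settle the question. The factorization mechanism of Nikolov and Tang [20] is nearly optimal for adaptive queries on unrestricted datasets, but it makes no use of rank. Eliáš, Kapralov, Kulkarni and Lee [11] release all cuts of a graph of total weight $W$ with error about $\sqrt{Wn}$, which is $n^{3/2}$ for dense graphs. Nearly linear additive error is now possible if a multiplicative error is also allowed [10]. Private principal component analysis improves on input perturbation when the singular vectors are incoherent [14,13,7].

Closest to our work, Arora, Braverman and Upadhyay [2] study private rank-$r$ approximation in entrywise $L_1$ norm. For square matrices they state an approximation factor $\tilde O(r^2)$ and an additive error $\tilde O(r^3n/\epsilon)$. For bounded entries, the exponential mechanism [18] over a net has additive error $\tilde O(rn/\epsilon)$, but it takes exponential time.

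The table compares polynomial-time methods on an $n\times n$ matrix of rank $r$ with bounded entries. Logarithms and privacy parameters are omitted.

| Method | poly$(n)$ linear queries | All cuts | $L_1$ error |
|---|---|---|---|
| Methods that ignore rank [15,12,11,20] | $n$ | $n^{3/2}$ | $n^2$ |
| Trace-norm mirror descent [16], $\zeta\le n$ | $r^{1/4}\sqrt{\zeta n}$ | – | – |
| Input noise and SVD, then MW-IDC | $r^{1/4}n^{3/4}$ | $n^{3/2}$ | $\sqrt r\,n^{3/2}$ |
| Bound of [2], then MW-IDC | $r^{3/2}\sqrt n$ | $r^3n$ | $r^3n$ |
| **This paper (optimal)** | $\sqrt{rn}$ | $\sqrt r\,n$ | $rn$ |

**Our Contributions:**

1. **An elimination based IDC.** Given any matrix $X$ and any $r$, we privately compute a matrix of rank $O(r\log n)$. Its cut-norm distance from $X$ is at most a constant times that of the best rank-$r$ matrix, plus $\tilde O(\sqrt r\,n/\epsilon)$. In $L_1$ norm the factor is $O(\sqrt{r\log n})$ and the additive error is $\tilde O(rn/\epsilon)$ (Theorem 2). Both improve polynomially on [2], at the cost of a logarithmic factor in the rank.
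2. **The optimal error for every spectrum.** We give matching upper and lower bounds, as explicit functions of the singular values, for all cuts (Theorem 4) and for any number of linear queries (Theorem 5). The mechanisms are not told the spectrum.
3. **The reach of convex potentials.** On a trace-norm ball the optimal error grows as the cube root of the radius. We find the threshold on $\zeta$ at which the square-root bound of [16] stops being optimal. We also show that no guarantee valid on a convex set can be optimal for bounded rank-one matrices (Section 4.3).

**Paper Outline:** Section 2 collects facts about the cut norm. Section 3 presents the algorithm and a family of hard datasets. Section 4 applies them to cuts, online queries and Schatten-norm balls.

## 2 Notation and Preliminaries

Datasets and queries are real $m\times n$ matrices with $m\le n$, and $d=m+n$. The norms $\|M\|_1$, $\|M\|_F$ and $\|M\|_\infty$ are entrywise. We write $\|M\|_{op}$ for the spectral norm and $\|M\|_{S_p}$ for the Schatten $p$-norm. The singular values are $\sigma_1(M)\ge\dots\ge\sigma_m(M)$, and $\sigma_{m+1}(M)=0$. The rank-$r$ truncated SVD is $[M]_r$, and $\mathrm{tail}_r(M)=\|M-[M]_r\|_F$.

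Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon/100$, and the failure probability is $\beta\le1/50$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polynomials in $\log 2n$, $\log(1/\delta)$ and $\log(1/\beta)$. They hide no dependence on the dataset or the number of queries.

Let $\mathcal E$ be the set of $d\times d$ positive semidefinite matrices with unit diagonal, and let $\overline M=\frac12\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$.

**Definition 1 (Cut norm, semidefinite form)** *$\|M\|_\square=\max_{C\in\mathcal E}\langle\overline M,C\rangle$. Equivalently, it is the maximum of $\sum_{ij}M_{ij}\langle\boldsymbol a_i,\boldsymbol b_j\rangle$ over vectors of length at most one.*

Thus $|\boldsymbol u^TM\boldsymbol v|\le\|M\|_\square$ whenever $\boldsymbol u,\boldsymbol v$ have entries in $[-1,1]$. By Grothendieck's inequality, $\|M\|_\square$ is within a constant factor of $\max_{S,T}|\sum_{i\in S,j\in T}M_{ij}|$ [1]. The definition also gives

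$$\|M\|_{op}\le\|M\|_\square\le\min\{\|M\|_1,\ \sqrt{mn}\,\|M\|_{op}\}.\tag{1}$$

**Definition 2 (Spectral complexity)**

$$\kappa(X)=\min_{0\le r\le m}\big(rn+\epsilon\sqrt{mn}\,\mathrm{tail}_r(X)\big),\qquad \rho(X)=\min_{0\le r\le m}\big(\sqrt r\,n+\epsilon\sqrt{mn}\,\sigma_{r+1}(X)\big).$$

*The spectral class of $Y$ is $\mathcal C(Y)=\{X:\sigma_i(X)\le\sigma_i(Y)\text{ for all }i\}$.*

Both $\kappa$ and $\rho$ are maximized over $\mathcal C(Y)$ at $Y$.

For $\lambda>0$, let $C_\lambda(M)$ maximize $\langle\overline M,C\rangle+\lambda\ln\det C$ over $\mathcal E$. The maximizer is unique and positive definite.

**Lemma 1** *Let $C=C_\lambda(M)$. Then $D=\overline M+\lambda C^{-1}$ is diagonal, and*

$$\|M\|_\square\le\operatorname{Tr}D=\langle\overline M,C\rangle+\lambda d\le\|M\|_\square+\lambda d.$$

*Proof.* The matrix $D$ is the gradient of the objective at $C$. Only the diagonal constraints are active there, so $D$ is diagonal. Hence $\operatorname{Tr}D=\langle D,C'\rangle$ for every $C'\in\mathcal E$. Taking $C'=C$ gives the equality. The first inequality follows from $D\succeq\overline M$, and the last from Definition 1. ∎

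**Lemma 2** *(a) $\|M\|_1\le\sqrt{\operatorname{rank}M}\,\|M\|_\square$. (b) If $U\in\{\pm1\}^{m\times B}$ and $V\in\{\pm1\}^{n\times B}$, then $\|U^TMV\|_{S_1}\le B\|M\|_\square$.*

*Proof.* (a) Write $D=\operatorname{diag}(D_1,D_2)$ in Lemma 1. Since $D\succ\overline M$, the diagonal of $D$ is positive and $K=\frac12D_1^{-1/2}MD_2^{-1/2}$ satisfies $\|K\|_{op}\le1$. By Cauchy–Schwarz,

$$\|M\|_1\le2\sqrt{\operatorname{Tr}D_1\operatorname{Tr}D_2}\,\|K\|_F\le(\|M\|_\square+\lambda d)\sqrt{\operatorname{rank}M}.$$

Now let $\lambda\to0$.

(b) For some orthogonal $O$, the trace norm equals $\langle O,U^TMV\rangle=\sum_{ij}M_{ij}\langle U_iO,V_j\rangle$. The rows $U_iO$ and $V_j$ have length $\sqrt B$. ∎

We use a standard tail bound [21, Corollary 5.35]. An $a\times b$ matrix $G$ of independent standard Gaussians satisfies

$$\Pr\big[\|G\|_{op}>\sqrt a+\sqrt b+t\big]\le2e^{-t^2/2}.\tag{2}$$

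## 3 Problem Definition and Overview

A curator holds $X\in\mathbb R^{m\times n}$. An analyst submits $k\ge2$ queries $F_1,\dots,F_k$ with $\|F_t\|_\infty\le1$, each of which may depend on earlier answers. A mechanism has *error $\alpha$* on $X$ if, for every analyst, with probability at least $1-\beta$ every answer is within $\alpha$ of $\langle F_t,X\rangle$.

The curator may instead publish a matrix $\hat X$, whose error is measured in $\|\cdot\|_\square$ or $\|\cdot\|_1$ with the same probability. The latter norm is the largest error over all possible queries.

**Definition 3 (Differential privacy [8])** *A mechanism is $(\epsilon,\delta)$-private if, for every analyst, all $X,X'$ with $\|X-X'\|_1\le1$, and every measurable set $\mathcal O$ of transcripts, $\Pr_X[\mathcal O]\le e^\epsilon\Pr_{X'}[\mathcal O]+\delta$.*

This is the model of [16, Section 4.2]. Privacy is required on all matrices, whatever their rank.

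We account for privacy with the Rényi divergence $D_\nu$ of order $\nu>1$, using three facts from [19]:

- Adding $N(0,\lambda^2I)$ to a function of $L_2$ sensitivity one costs $\nu/(2\lambda^2)$.
- Costs add under adaptive composition.
- A total cost of $c$ implies $(c+\ln(1/\delta)/(\nu-1),\,\delta)$-privacy.

Our algorithm maintains a public hypothesis with residual $R$, and looks for sign vectors $\boldsymbol u,\boldsymbol v$ with $\boldsymbol u^TR\boldsymbol v$ large. FK-IDC would now add a multiple of $\boldsymbol u\boldsymbol v^T$ to the hypothesis. We add a noisy version of

$$(R\boldsymbol v)(\boldsymbol u^TR)\big/(\boldsymbol u^TR\boldsymbol v).$$

This is Wedderburn's rank-one reduction [4]. With optimal sign vectors and no noise, it is Choulakian's taxicab decomposition [3]. Unlike the IDCs of [12,16], it reads two vectors from the data in each update. Each vector, however, has the sensitivity of a single query.

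The product of the pivots $\boldsymbol u^TR\boldsymbol v$ is a determinant, as in the analyses of complete pivoting [22] and greedy bases [5]. We show that the matrix behind this determinant is a low-rank matrix plus a matrix of small trace norm. Some pivot must therefore be small, and a small pivot means a small cut norm.

### 3.1 Private Pivot Selection

To propose a pivot for $M$, draw $\boldsymbol g\sim N(0,C_\lambda(M))$ and split $\operatorname{sgn}(\boldsymbol g)$ into $\boldsymbol u\in\{\pm1\}^m$ and $\boldsymbol v\in\{\pm1\}^n$. Sampling from a log-determinant regularized optimizer is the idea of [11]. The rounding analysis is the one Alon and Naor [1] give following Rietz. We prove both in the form we need.

**Lemma 3 (Privacy of a proposal)** *If $\|M-M'\|_1\le1$ and $\lambda\ge4\nu$, then $D_\nu\big(N(0,C_\lambda(M'))\,\|\,N(0,C_\lambda(M))\big)\le2\nu/\lambda^2$.*

*Proof.* Call the optimizers $C$ and $C'$. Write $C'-C=C^{1/2}SC^{1/2}$, and let $\boldsymbol x$ be the vector of eigenvalues of $S$. Since $C'-C$ has zero diagonal, Lemma 1 gives

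$$\langle\overline{M'}-\overline M,\,C'-C\rangle=\lambda\langle C^{-1}-C'^{-1},\,C'-C\rangle=\lambda\sum_i\frac{x_i^2}{1+x_i}\ge\frac{\lambda\|\boldsymbol x\|_2^2}{1+\|\boldsymbol x\|_2}.$$

The columns of $C^{1/2}$ are unit vectors, so the left side is at most $\|C'-C\|_\infty\le\|S\|_{op}\le\|\boldsymbol x\|_2$. Hence $\|\boldsymbol x\|_2\le1/(\lambda-1)\le2/\lambda$, and $\nu|x_i|\le1/2$.

After a linear change of variables, the two Gaussians have independent coordinates with variances $1+x_i$ and $1$. Their divergence is therefore

$$-\frac1{2(\nu-1)}\sum_i\Big[(\nu-1)\ln(1+x_i)+\ln\big(1-(\nu-1)x_i\big)\Big]\le\frac\nu2\|\boldsymbol x\|_2^2,$$

where we used $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$. ∎

**Lemma 4 (Utility of a proposal)** *If $\|M\|_\square\ge60\lambda n$, then $\boldsymbol u^TM\boldsymbol v\ge\|M\|_\square/8$ with probability at least $1/7$.*

*Proof.* Let $C=C_\lambda(M)$. We have $\mathbb E[\operatorname{sgn}g_i\operatorname{sgn}g_j]=\frac2\pi\arcsin C_{ij}$. The Taylor coefficients of $\arcsin t-t$ are nonnegative, so by the Schur product theorem the matrix $(\arcsin C_{ij}-C_{ij})_{ij}$ lies in $(\frac\pi2-1)\mathcal E$. Using Lemma 1 and $d\le2n$,

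$$\mathbb E\,\boldsymbol u^TM\boldsymbol v\ge\tfrac2\pi\Big(\|M\|_\square-\lambda d-\big(\tfrac\pi2-1\big)\|M\|_\square\Big)\ge\tfrac14\|M\|_\square.$$

Also $\boldsymbol u^TM\boldsymbol v\le\|M\|_\square$ always. So the probability is at least $(\frac14-\frac18)/(1-\frac18)=\frac17$. ∎

### 3.2 Elimination based IDC

---

**Algorithm 1** Elimination based IDC (E-IDC)

**Require:** Dataset $X$, rank $1\le r\le m$, parameters $\epsilon,\delta,\beta$. All additive noise has independent $N(0,\lambda^2)$ entries.

1. Set $B=4r\lceil\log_22n\rceil$, $q=\lceil7\ln(2B/\beta)\rceil$, $\nu=1+\frac2\epsilon\ln\frac1\delta$ and $\lambda=4\nu+\sqrt{10Bq\nu/\epsilon}$.
2. Set $X_0=[X+G_0]_r$, where $G_0$ is noise.
3. **For** $t=1,\dots,B$, with $R_t=X-X_{t-1}$:
   - (a) Set $\hat e_t=\|R_t\|_\square+\text{noise}$.
   - (b) Draw $q$ independent proposals $(\boldsymbol u,\boldsymbol v)$ for $R_t$, and score each by $\boldsymbol u^TR_t\boldsymbol v+\text{noise}$. Let $(\boldsymbol u_t,\boldsymbol v_t)$ have the highest score, and call that score $\pi_t$.
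   - (c) **If** $\pi_t<\max\{\lambda,\hat e_t/20\}$, leave the loop.
   - (d) Set $\boldsymbol y_t=R_t\boldsymbol v_t+\boldsymbol g_t$ and $\boldsymbol w_t=R_t^T\boldsymbol u_t+\boldsymbol h_t$, where $\boldsymbol g_t,\boldsymbol h_t$ are noise.
   - (e) Update $X_t=X_{t-1}+\boldsymbol y_t\boldsymbol w_t^T/\pi_t$.
4. **Output** $\hat X=X_{t-1}$ for the round $t$ with the smallest computed $\hat e_t$.

---

We measure time in real arithmetic operations and analyze exact optimizers. Each round solves two convex programs. Interior-point methods find $\|R_t\|_\square$ to within $1/10$, and a matrix $\tilde C\in\mathcal E$ with $\|C^{-1/2}\tilde CC^{-1/2}-I\|_F\le\lambda^{-2}$ for $C=C_\lambda(R_t)$, in polynomial time. These errors affect only constants. Step 3(c) serves only to prevent division by a tiny pivot.

**Theorem 1 (Privacy)** *Algorithm 1 is $(\epsilon,\delta)$-private.*

*Proof.* Regard $X+G_0$, all proposals and all noisy quantities as released. Given the earlier releases, $X_{t-1}$ is fixed. The residuals of neighboring datasets then differ by at most one in $L_1$ norm.

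Each of $X$, $\|R_t\|_\square$, $\boldsymbol u^TR_t\boldsymbol v$, $R_t\boldsymbol v_t$ and $R_t^T\boldsymbol u_t$ thus has $L_2$ sensitivity at most one. With Lemma 3, the total cost is at most

$$\frac\nu{\lambda^2}\Big(\frac12+B\Big(\frac32+\frac{5q}2\Big)\Big)\le\frac{5Bq\nu}{\lambda^2}\le\frac\epsilon2.$$

Finally, $\ln(1/\delta)/(\nu-1)=\epsilon/2$. ∎

**Theorem 2 (Utility)** *The output of Algorithm 1 has rank at most $r+B$. With probability at least $1-\beta$, every $L$ of rank at most $r$ satisfies*

$$\|X-\hat X\|_\square\le112\,\|X-L\|_\square+\tilde O(\sqrt r\,n/\epsilon),\tag{3}$$

$$\|X-\hat X\|_1\le\|X-L\|_1+O\big(\sqrt{r\log2n}\big)\,\|X-L\|_\square+\tilde O(rn/\epsilon).\tag{4}$$

*Proof.* **The good event.** Draw the additive noise for all $B$ rounds in advance. Let $G$ and $H$ have columns $\boldsymbol g_t$ and $\boldsymbol h_t$, and put

$$\omega=\lambda\Big(2\sqrt{n+B}+\sqrt{2\ln(20Bq/\beta)}\Big)=\tilde O(\sqrt{rn}/\epsilon).$$

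By (2), with probability at least $1-\beta/2$, the matrices $G_0,G,H$ and all $B(q+1)$ scalar noises have spectral norm at most $\omega$.

By Lemma 4, except with probability $B(6/7)^q\le\beta/2$, every round with $\|R_t\|_\square\ge60\lambda n$ contains a proposal of value at least $\|R_t\|_\square/8$.

Assume both events. Fix $L$ and set

$$\theta=\|X-L\|_\square+\sqrt n\,\omega\ \ge\ 2\lambda n.$$

We claim that some round that is started has $\|R_t\|_\square\le110\theta$. Suppose not. Then every such round has

$$\pi_t\ge\|R_t\|_\square/8-\theta>12\theta.\tag{5}$$

Since $\hat e_t\le\|R_t\|_\square+\theta$, Step 3(c) never leaves the loop, and all $B$ updates take place.

**The pivots form a determinant.** Let $U$ and $V$ have columns $\boldsymbol u_t$ and $\boldsymbol v_t$. Define a lower triangular $P$ and an upper triangular $Q$, both $B\times B$, by

$$P_{tt}=\pi_t,\qquad Q_{tt}=1,\qquad P_{st}=\boldsymbol u_s^T\boldsymbol y_t,\qquad Q_{ts}=\boldsymbol w_t^T\boldsymbol v_s/\pi_t\qquad(s>t).$$

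For any $s,t$, with $j=\min\{s,t\}$, the update rule gives

$$(PQ)_{st}=\boldsymbol u_s^T(X_{j-1}-X_0)\boldsymbol v_t+P_{sj}Q_{jt}.$$

The last term equals $\boldsymbol u_s^TR_j\boldsymbol v_t+Z_{st}$. Here $Z_{st}=\boldsymbol u_s^T\boldsymbol g_t$ for $s>t$, $Z_{st}=\boldsymbol h_s^T\boldsymbol v_t$ for $s<t$, and $Z_{tt}$ is the noise in $\pi_t$. Therefore

$$A:=PQ=U^T(X-X_0)V+Z,\qquad\det A=\prod_{t=1}^B\pi_t.\tag{6}$$

**The determinant is small.** However $U$ and $V$ depend on the noise,

$$\|Z\|_F^2\le\|U^TG\|_F^2+\|H^TV\|_F^2+B\omega^2\le3Bn\omega^2.$$

Thus $\|Z\|_{S_1}\le2B\sqrt n\,\omega$. Decompose

$$A=U^T(L-X_0)V+W,\qquad W=U^T(X-L)V+Z.$$

The first summand has rank at most $2r$, and Lemma 2(b) gives $\|W\|_{S_1}\le2B\theta$. By Weyl's inequality, $\sigma_{2r+i}(A)\le\sigma_i(W)$. As $B\ge4r$, the last $B-2r$ singular values of $A$ have arithmetic mean at most $4\theta$.

For the first $2r$ singular values a crude bound suffices. By (1),

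$$\|X-X_0\|_{op}\le\omega+\sigma_{r+1}(X+G_0)\le2\omega+\|X-L\|_{op}\le2\theta.$$

So $\|A\|_{op}\le2Bn\theta+2B\theta\le4Bn\theta$. The AM–GM inequality now gives

$$|\det A|^{1/B}\le4\theta\,(Bn)^{2r/B}\le4\theta\cdot2^{3/2}<12\theta,$$

using $Bn\le(2n)^3$ and $2r/B\le1/(2\log_22n)$. This contradicts (5) and (6), and proves the claim.

**Conclusion.** The selection in Step 4 loses at most $2\omega$. So $\|X-\hat X\|_\square\le112\theta$, which is (3). The matrix $L-\hat X$ has rank at most $2r+B$ and cut norm at most $113\theta$. Lemma 2(a) and the triangle inequality give (4). ∎

**Special Cases:** If $X$ has rank $r$, take $L=X$, and only the additive terms remain. For arbitrary $X$, (1) and (4) give

$$\|X-\hat X\|_1\le O\big(\sqrt{r\log2n}\big)\min_{\operatorname{rank}L\le r}\|X-L\|_1+\tilde O(rn/\epsilon).$$

Up to logarithms, this is the factor that Mahankali and Woodruff [17] obtain in polynomial time without privacy, with a similar relaxation of the rank.

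The rank need not be known in advance.

**Theorem 3 (Unknown spectrum)** *There are polynomial-time $(\epsilon,\delta)$-private algorithms that, on every $X$, with probability at least $1-\beta$ output*

*(a) a matrix $\hat X$ with $\|X-\hat X\|_\square=\tilde O((1+\rho(X))/\epsilon)$;*

*(b) a matrix $\hat X$ and a number $\Lambda$ with $\|X-\hat X\|_1\le\Lambda=\tilde O((1+\kappa(X))/\epsilon)$.*

*Proof.* The candidates are the zero matrix and the outputs of Algorithm 1 for $r=m$ and for each power of two $r<m$. Let $J=O(\log2m)$ be their number. Give each run the parameters $(\epsilon/2J,\delta/J,\beta/2J)$.

Release each candidate's distance from $X$, in the relevant norm, with Laplace noise of scale $2J/\epsilon$. Output the candidate with the smallest value. The distances have sensitivity one, so privacy follows by composition. With probability at least $1-\beta/2$, every Laplace noise has magnitude at most $\eta=(2J/\epsilon)\ln(2J/\beta)$. Let $\Lambda$ be the selected value plus $\eta$, raised to $1$ if it is smaller.

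It remains to exhibit a good candidate. Let $r_0$ attain the relevant minimum in Definition 2. If $r_0=0$, the zero matrix works, by (1) or by $\|X\|_1\le\sqrt{mn}\|X\|_F$.

Otherwise take the smallest tried rank $r\ge\min\{2r_0,m\}$, so that $r_0\le r\le4r_0$, and take $L=[X]_r$. Then $\|X-L\|_\square\le\sqrt{mn}\,\sigma_{r+1}(X)$, and (3) gives (a). For (b), apply (4) together with

$$\|X-L\|_1\le\sqrt{mn}\,\mathrm{tail}_{r_0}(X),\qquad r\,\sigma_{r+1}(X)^2\le2\,\mathrm{tail}_{r_0}(X)^2.\qquad∎$$

### 3.3 Hard Datasets

Our lower bounds use the reconstruction attack of Dinur and Nissim [6], with Hadamard queries as in [9]. To fit the attack inside a given spectral class, we spread each secret bit thinly over many entries.

**Lemma 5** *Let $r,m',n',N$ be powers of two with $r\le m'\le m$, $r\le n'\le n$ and $N\le rn'$. Let $0<a\le1/(2\epsilon)$. There is a linear map $\boldsymbol z\mapsto F_{\boldsymbol z}$ from $\mathbb R^N$ to matrices of rank at most $r$ such that, with $X_{\boldsymbol z}=\frac{aN}{m'n'}F_{\boldsymbol z}$, the following hold.*

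*(a) $\|F_{\boldsymbol f}\|_\infty=\|\boldsymbol f\|_\infty$, $\ \|X_{\boldsymbol z}\|_1=a\|\boldsymbol z\|_1$, and $\langle F_{\boldsymbol f},X_{\boldsymbol z}\rangle=a\langle\boldsymbol f,\boldsymbol z\rangle$.*

*(b) For at least $97\%$ of $\boldsymbol z\in\{\pm1\}^N$, including all rows of the Hadamard matrix of order $N$,*

$$\|F_{\boldsymbol z}\|_{op}\le10\sqrt{m'n'/r},\qquad\|X_{\boldsymbol z}\|_{op}\le10aN/\sqrt{rm'n'}.$$

*(c) Given $X_{\boldsymbol z}$ for uniform $\boldsymbol z\in\{\pm1\}^N$, no $(\epsilon,\delta)$-private algorithm finds a sign vector within Hamming distance $N/20$ of $\boldsymbol z$ with probability at least $0.95$.*

*Proof.* Partition the cells of an $r\times n'$ sign matrix $\Sigma$ into $N$ equal groups. Obtain $\Sigma_{\boldsymbol z}$ by multiplying group $i$ by $z_i$. Obtain $F_{\boldsymbol z}$ by repeating each row of $\Sigma_{\boldsymbol z}$ exactly $m'/r$ times and padding with zeros. Each group then occupies $m'n'/N$ entries, which gives (a).

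For (b), choose $\Sigma$ uniformly at random. For each sign vector $\boldsymbol z$, the matrix $\Sigma_{\boldsymbol z}$ is then uniform. Its norm is at most twice the maximum of its bilinear form over $\frac14$-nets of the two unit spheres. Hoeffding's inequality gives

$$\Pr\big[\|\Sigma_{\boldsymbol z}\|_{op}>10\sqrt{n'}\big]\le9^{2n'}e^{-25n'/2}\le e^{-8n'}.$$

We have $\|F_{\boldsymbol z}\|_{op}=\sqrt{m'/r}\,\|\Sigma_{\boldsymbol z}\|_{op}$ and $(34+N)e^{-8n'}<1$. So Markov's inequality and a union bound show that some $\Sigma$ satisfies (b).

For (c), flipping one bit moves $X_{\boldsymbol z}$ by $2a\le1/\epsilon$ in $L_1$ norm. Group privacy over $\lceil1/\epsilon\rceil$ steps makes the two output distributions $(2,\delta')$-indistinguishable, where $\delta'\le2e^2\delta/\epsilon<0.15$. Each bit is therefore guessed wrongly with probability at least $(1-\delta')/(1+e^2)>0.1$. An algorithm as in (c) would have an expected fraction of at most $0.1$ wrong bits. ∎

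**Lemma 6** *In the setting of Lemma 5, let $b\le N$ be a power of two. There are $(2N/b)^b$ fixed queries such that any private mechanism with error $\alpha$ on $97\%$ of the datasets $X_{\boldsymbol z}$ has $\alpha>a\sqrt{Nb}/20$. For $b=1$ the queries are $\pm F_{\boldsymbol f}$, with $\boldsymbol f$ a Hadamard row.*

*Proof.* Split the $N$ coordinates into $b$ equal blocks. Ask $F_{\boldsymbol f}$ for every $\boldsymbol f$ whose restriction to each block is, up to sign, a row of the Hadamard matrix of order $N/b$.

With probability at least $0.97\cdot0.98>0.95$, all answers are within $\alpha$ of the truth. In that case, choose any sign vector $\boldsymbol z'$ that agrees with the answers to within $\alpha$. Then $\boldsymbol x=(\boldsymbol z-\boldsymbol z')/2\in\{0,\pm1\}^N$ satisfies $a\langle\boldsymbol f,\boldsymbol x\rangle\le\alpha$ for all these $\boldsymbol f$. By Parseval's identity in each block,

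$$\alpha/a\ \ge\ \sum_{j=1}^b\|\boldsymbol x^{(j)}\|_2\ \ge\ \|\boldsymbol x\|_1\sqrt{b/N}.$$

If $\alpha\le a\sqrt{Nb}/20$, then $\|\boldsymbol x\|_1\le N/20$, contradicting Lemma 5(c). ∎

## 4 Applications

We now combine E-IDC with these hard datasets. Optimality is in the minimax sense over each class $\mathcal C(Y)$. It extends to unions of such classes, which include all rank constraints and all balls of unitarily invariant norms. The lower bounds allow the mechanism to know the class and the queries in advance, and to use unlimited time.

Unless stated otherwise, $m'$ and $n'$ are the largest powers of two not exceeding $m$ and $n$.

### 4.1 Release of All Cuts

**Theorem 4** *All cuts of any $X$ can be released privately in polynomial time with error $\tilde O((1+\rho(X))/\epsilon)$. Conversely, for every $Y$, a private algorithm with cut-norm error $\alpha$ throughout $\mathcal C(Y)$ has $\alpha=\Omega(\rho(Y)/\epsilon)$.*

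*Proof.* The upper bound is Theorem 3(a). For the lower bound, let $r\le m$ be a power of two with $\sigma_r(Y)>0$. Apply Lemma 5 with

$$N=rn',\qquad a=\min\Big\{\frac1{2\epsilon},\ \frac{\sigma_r(Y)}{10}\sqrt{\frac{m'}{rn'}}\Big\}.$$

Then $97\%$ of the datasets $X_{\boldsymbol z}$ lie in $\mathcal C(Y)$.

Decode the output to the nearest $X_{\boldsymbol z'}$ in cut norm. When the output is accurate, Lemma 2(a) gives $a\|\boldsymbol z-\boldsymbol z'\|_1\le2\alpha\sqrt r$. So Lemma 5(c) forces

$$\alpha>\frac{aN}{20\sqrt r}=\Omega\big(\min\{\sqrt r\,n/\epsilon,\ \sqrt{mn}\,\sigma_r(Y)\}\big).$$

Rounding down to a power of two extends this bound to all $1\le r\le m$. Now let $r$ be the last index at which the first term attains the minimum, or $0$ if there is none. The bounds at $r$ and $r+1$ give $\alpha=\Omega(\sqrt r\,n/\epsilon+\sqrt{mn}\,\sigma_{r+1}(Y))$. ∎

If $X$ is the weight matrix of a bipartite graph, we may replace $\hat X$ by the nearest nonnegative matrix in cut norm. This is a convex program and at most doubles the error. The result is a sanitized graph with purely additive error.

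### 4.2 Online Query Release for an Arbitrary Spectrum

Once E-IDC has left a residual of small $L_1$ norm, an existing IDC can finish the job. We use the MW bound of [15,12], in the form for signed data given in [16, Theorem 3 and the special cases following it].

**Fact.** *Given a public $\Lambda>0$, there is a polynomial-time $(\epsilon,\delta)$-private mechanism that answers $k$ adaptive queries with error $\tilde O(\sqrt{\Lambda\log k/\epsilon})$ on every dataset of $L_1$ norm at most $\Lambda$.*

Define

$$\mathsf{Err}(\kappa,k)=\frac1\epsilon\min\big\{\sqrt k,\ \sqrt{\kappa\log k},\ \kappa\big\}.$$

**Theorem 5** *One private mechanism, taking polynomial time per query, answers $k$ adaptive queries on every $X$ with error $\tilde O(\mathsf{Err}(1+\kappa(X),k))$.*

*Conversely, let $\kappa(Y)\ge1$. There are at most $k$ fixed queries for which every private mechanism has error $\tilde\Omega(\mathsf{Err}(\kappa(Y),k))$ on some matrix in $\mathcal C(Y)$. The optimal $L_1$ error over $\mathcal C(Y)$ is $\tilde\Theta(\kappa(Y)/\epsilon)$.*

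*Proof.* **Upper bound.** Spend half the budget on Theorem 3(b), obtaining $\hat X$ and $\Lambda$. Then use whichever of the following has the best guarantee.

- Answer from $\hat X$. The error is at most $\Lambda$.
- Apply the Fact to $X-\hat X$ and add back $\langle F_t,\hat X\rangle$. The error is $\tilde O(\sqrt{\Lambda\log k/\epsilon})$.
- Add fresh Gaussian noise to each answer. The error is $\tilde O(\sqrt{k\log k}/\epsilon)$.

The choice depends only on public quantities. The term $\sqrt k$ attains the minimum only if $k\le(1+mn)^2$, and then $\log k=O(\log2n)$.

**Lower bound.** Write $\kappa=\kappa(Y)$, $\mu=\log_22m$ and $r_0=\lfloor\kappa/2n\rfloor$. By Definition 2,

$$\epsilon\sqrt{mn}\,\mathrm{tail}_{r_0}(Y)\ge\kappa/2.$$

The indices $r_0<i\le m$ meet at most $\mu$ dyadic blocks $\{r,\dots,2r-1\}$. Each block contributes at most $r\sigma_r(Y)^2$ to the squared tail. So some power of two $r\le m$ satisfies

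$$r>\frac\kappa{4n},\qquad\sigma_r(Y)\ge\frac\kappa{2\epsilon\sqrt{\mu rmn}}.$$

Let $N$ be the largest power of two at most $\max\{1,\min\{k/2,\kappa/8\}\}$, and let $a=1/(40\epsilon\sqrt\mu)$. Then $N\le rn'$ and $N\le\kappa$, so

$$\frac{10aN}{\sqrt{rm'n'}}\le\frac{20a\kappa}{\sqrt{rmn}}\le\sigma_r(Y).$$

By Lemma 5(b), $97\%$ of the datasets $X_{\boldsymbol z}$ lie in $\mathcal C(Y)$.

Let $b$ be the largest power of two at most $\min\{N,\log k/\log2N\}$. It exists because $2N\le k$. Lemma 6 then uses at most $k$ queries and gives error $\Omega(\sqrt{Nb/\mu}/\epsilon)$. If $k/2\le\kappa/8$, then $Nb\ge k/4$. Otherwise $N\ge\kappa/16$, and $Nb=\tilde\Omega(\min\{\kappa^2,\kappa\log k\})$.

Finally, a matrix with $L_1$ error $\alpha$ answers every query with error $\alpha$. Letting $k\to\infty$ shows that Theorem 3(b) is optimal. ∎

**Low-rank Matrices:** Over matrices of rank at most $r$, the maxima of $\kappa$ and $\rho$ are $rn$ and $\sqrt r\,n$. For $rn\le k\le\mathrm{poly}(n)$, Theorems 4 and 5 give the three rates in the abstract.

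### 4.3 Comparison with Mirror Descent

In this section $m=n$ and $2n^2\le k\le\mathrm{poly}(n)$.

**Schatten-norm Balls:** For unrestricted queries and $1\le p\le2$, the bound of [16] on $\{\|X\|_{S_p}\le\tau\}$ is $\tilde O(\sqrt{n\tau/\epsilon})$. Its exponent of $\tau$ is optimal only at $p=2$.

**Corollary 1** *For $0<p\le2$ and $\epsilon\tau\ge1$, the optimal error on $\{\|X\|_{S_p}\le\tau\}$ is*

$$\tilde\Theta\Big(\tfrac1\epsilon\min\big\{\sqrt n\,(\epsilon\tau)^{p/(p+2)},\ n\big\}\Big).$$

*Proof.* Put $r_*=(\epsilon\tau)^{2p/(p+2)}$. On the ball, $\mathrm{tail}_r(X)\le\tau r^{1/2-1/p}$ for $r\ge1$. Taking $r=\min\{n,\lceil r_*\rceil\}$ gives $\kappa(X)\le3n\min\{r_*,n\}$.

Conversely, let $s=\min\{n,\lfloor r_*\rfloor\}$. The ball contains a rank-$s$ matrix $Y$ whose nonzero singular values all equal $\sqrt s/\epsilon$. It has $\kappa(Y)\ge ns/2$, as one sees by treating $r\ge s/2$ and $r<s/2$ separately. Apply Theorem 5. ∎

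**Queries of Small Spectral Norm:** The trace-norm bound $\tilde O(\sqrt{\zeta\tau/\epsilon})$ of [16] was designed for queries with $\|F_t\|_{op}\le\zeta$. In the range below, it is optimal up to $\zeta\approx n/(\epsilon\tau)^{1/3}$, and our mechanism is optimal from there on.

**Corollary 2** *Let $10\sqrt n\le\zeta\le n$ and $1\le\epsilon\tau\le n^{3/2}$. For queries that also satisfy $\|F_t\|_{op}\le\zeta$, the optimal error on $\{\|X\|_{S_1}\le\tau\}$ is*

$$\tilde\Theta\Big(\tfrac1\epsilon\min\big\{\sqrt{\epsilon\zeta\tau},\ \sqrt n\,(\epsilon\tau)^{1/3}\big\}\Big).$$

*Proof.* The upper bounds are those of [16] and Corollary 1. For the lower bound, let $r$ be the largest power of two at most $(\epsilon\tau)^{2/3}$. Let $m'=n'$ be the largest power of two at most $\min\{n,\zeta\sqrt r/10\}$, and note that $n'\ge r$. Take $N=rn'$, $a=1/(10\epsilon)$ and $b=1$.

By Lemma 5(b), the queries have spectral norm at most $\zeta$, and $97\%$ of the datasets have trace norm at most $r^{3/2}/\epsilon\le\tau$. Lemma 6 gives error $\Omega(\sqrt{rn'}/\epsilon)$, as required. ∎

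**Arbitrary Convex Potentials:** A guarantee in the framework of [16] holds uniformly on a convex set of datasets. This alone keeps it polynomially far from the rate $\sqrt n/\epsilon$ for rank one.

**Corollary 3** *Let $\epsilon n\ge2$, and let $\mathcal C$ be a convex set containing $\boldsymbol u\boldsymbol v^T$ for all $\boldsymbol u,\boldsymbol v\in[-1,1]^n$. Every private mechanism has error $\Omega(n^{5/6}/\epsilon^{2/3})$ on some matrix in $\mathcal C$.*

*Proof.* Let $r$ be the largest power of two at most $(\epsilon n')^{2/3}$. Take $N=rn'$, $a=1/(2\epsilon)$ and $b=1$. Then $X_{\boldsymbol z}=cF_{\boldsymbol z}$ with $c=ar/n'\le1/(2\sqrt r)$.

For uniform $\boldsymbol u\in\{\pm1\}^r$, with $\operatorname{sgn}0=0$, symmetry and Khintchine's inequality give

$$\mathbb E\big[\boldsymbol u\operatorname{sgn}(\Sigma_{\boldsymbol z}^T\boldsymbol u)^T\big]=c_r\Sigma_{\boldsymbol z},\qquad c_r=\tfrac1r\,\mathbb E\Big|\sum_iu_i\Big|\ge\frac1{\sqrt{3r}}\ge c.$$

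Repeating rows and padding with zeros shows that $c_rF_{\boldsymbol z}\in\mathcal C$. Since $0\in\mathcal C$, every $X_{\boldsymbol z}$ lies in $\mathcal C$. Lemma 6 gives error $\Omega(\sqrt{rn'}/\epsilon)=\Omega(n^{5/6}/\epsilon^{2/3})$. ∎

The smallest such $\mathcal C$ lies in the trace-norm ball of radius $n$, so by Corollary 1 the exponent $5/6$ is exact.

## References

1. Noga Alon and Assaf Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35(4), 2006.
2. Raman Arora, Vladimir Braverman, and Jalaj Upadhyay. Differentially private robust low-rank approximation. In *NeurIPS*, 2018.
3. Vartan Choulakian. Taxicab correspondence analysis. *Psychometrika*, 71(2), 2006.
4. Moody T. Chu, Robert E. Funderlic, and Gene H. Golub. A rank-one reduction formula and its applications to matrix factorizations. *SIAM Review*, 37(4), 1995.
5. Ronald DeVore, Guergana Petrova, and Przemysław Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.
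6. Irit Dinur and Kobbi Nissim. Revealing information while preserving privacy. In *PODS*, 2003.
7. Tommaso d'Orsi and Gleb Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.
8. Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.
9. Cynthia Dwork and Sergey Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, 2008.
10. Marek Eliáš, Gautam Kamath, Janardhan Kulkarni, George Z. Li, Jingcheng Liu, Sepideh Mahabadi, Pan Peng, Jakub Tarnawski, Hangyu Xu, and Zongrui Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.
11. Marek Eliáš, Michael Kapralov, Janardhan Kulkarni, and Yin Tat Lee. Differentially private release of synthetic graphs. In *SODA*, 2020.
12. Anupam Gupta, Aaron Roth, and Jonathan Ullman. Iterative constructions and private data release. In *TCC*, 2012.
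13. Moritz Hardt and Eric Price. The noisy power method: A meta algorithm with applications. In *NIPS*, 2014.
14. Moritz Hardt and Aaron Roth. Beating randomized response on incoherent matrices. In *STOC*, 2012.
15. Moritz Hardt and Guy N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.
16. Prateek Jain and Abhradeep Thakurta. Mirror descent based database privacy. In *APPROX-RANDOM*, 2012.
17. Arvind V. Mahankali and David P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. In *SODA*, 2021.
18. Frank McSherry and Kunal Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.
19. Ilya Mironov. Rényi differential privacy. In *CSF*, 2017.
20. Aleksandar Nikolov and Haohua Tang. Private online release of adaptive linear queries. arXiv:2611.05602, 2026.
21. Roman Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
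22. James H. Wilkinson. Error analysis of direct methods of matrix inversion. *J. ACM*, 8(3), 1961.
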